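# Maximum Margin Multi-Label Structured Prediction with Optimal Dependence on the Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples are needed before a small margin loss certifies a small risk in *multi-label prediction* with $r$ structured labels. Lampert's PAC-Bayesian bound has the leading complexity term $B^2\ln r$, where $B$ is the norm of the weight vector times the radius of the features.

We give a deterministic prediction rule that uses the same weight vector and the same margin loss, and that lowers the coefficient of $\ln r$ to $\lfloor (B-1)_+^2/4\rfloor$. This holds for the $0/1$ set loss, and more generally whenever few labels have a discounted cost. The coefficient is optimal among all prediction rules, for every $B$. For arbitrary costs, plain thresholding achieves $\lfloor (B-1)_+^2\rfloor$. Away from the jump points of this function, no distribution over weight vectors does better. Thus, for large label sets, every such distribution needs at least four times as many examples as the new rule.

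## 1 Introduction

*Max-margin Markov networks* [2] and *structured support vector machines* [3] learn to choose from output sets that are far too large to enumerate. Lampert's MLSP [1] extends them to tasks in which an input can have several correct outputs, or none. Its statistical justification is a PAC-Bayesian bound that is logarithmic in the number of labels, $r$. For structured outputs, however, $\ln r$ is itself large: it is proportional to the length of a sentence or the number of pixels in an image. The required sample size is then determined by the coefficient of $\ln r$.

In this paper we determine this coefficient exactly, and we find that attaining it requires a different way of predicting. Section 2 fixes the notation. Section 3.1 introduces a rule that trusts only confident scores and infers the other labels from them. Our main result, in Section 3.2, is a generalization bound for this rule and for plain thresholding. Section 3.3 proves optimality, and Section 3.4 discusses the cost of prediction. Section 4 covers earlier work, and Section 4.1 shows that no PAC-Bayesian posterior over weight vectors matches the new rule. Section 5 summarizes the results and their limits.

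## 2 Multi-label structured prediction

We use the setting of [1]. The label set $\mathcal Y$ has at most $r$ elements, and the joint feature map $\psi:\mathcal X\times\mathcal Y\to\mathcal H$ into a Hilbert space satisfies $\|\psi(x,y)\|\le s$. A weight vector $w$ defines scores and a *thresholding rule*,

$$f_w(x,y)=\langle w,\psi(x,y)\rangle,\qquad G_w(x)=\{y:f_w(x,y)>0\}.$$

We write $B=s\|w\|$. A set $Y\subseteq\mathcal Y$ has the indicator vector $v\in\{\pm1\}^{\mathcal Y}$, and $\ominus$ denotes symmetric difference. Predictions are judged by the *max loss*

$$\Delta_{max}(Y,\bar Y)=\max_{y\in Y\ominus\bar Y}\lambda(Y,y),\qquad \max\emptyset=0,$$

with costs normalized to $\lambda\in[0,1]$. The case $\lambda\equiv1$ is the *$0/1$ set loss*. The *risk* of a predictor is its expected max loss under the data distribution $P$. For $n$ i.i.d. examples $(x^i,Y^i)$, the *margin loss* is

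$$\hat\ell(w)=\frac1n\sum_{i=1}^n\max_{y\in\mathcal Y}\lambda(Y^i,y)\,[\![v^i_yf_w(x^i,y)<1]\!].$$

A *Gibbs rule* predicts $G_{\bar w}(x)$, where $\bar w$ is drawn from a distribution $Q_w$ over weight vectors. Theorem 1 of [1] bounds the risk of such a rule, with probability $1-\sigma$ and for all $w$ simultaneously, by

$$\hat\ell(w)+\frac{\|w\|^2}{n}+\left(\frac{B^2\ln(rn/\|w\|^2)+\ln(n/\sigma)}{2(n-1)}\right)^{1/2}.\tag{1}$$

Its argument follows [4], where $Q_w$ is a Gaussian centered at a multiple of $w$.

We write $\mathrm{kl}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$ if $q<p$, and $\mathrm{kl}(q\|p)=0$ otherwise. This function is jointly convex, nonincreasing in $q$ and nondecreasing in $p$. For $q<p$ it satisfies the standard inequalities

$$\max\Big\{2,\frac1{2p}\Big\}(p-q)^2\le\mathrm{kl}(q\|p)\le\frac{(p-q)^2}{p(1-p)}.\tag{2}$$

We make the usual measurability assumptions throughout.

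## 3 Maximum margin prediction by refitting

The margin loss asks for scores of magnitude at least one. Thresholding can err as soon as one such score moves by $1$, and any of the $r$ labels can be responsible. We construct a rule for which the score has to move by almost $2$, except on a short list of labels that is determined by the example.

### 3.1 The refitting rule

Fix $\epsilon\in(0,1/3]$ and put $\gamma=1-2\epsilon$. Given $w$ and an input $x$, call a pair $(y,c)\in\mathcal Y\times\{\pm1\}$ *confident* if $c\,f_w(x,y)\ge\gamma$. The *refitting rule* runs a perceptron on the confident pairs of this one input, starting from $u=0$:

1. Sort all pairs by increasing value $c\langle u,\psi(x,y)\rangle$, resolving ties by a fixed order.
2. If the first confident pair $(y,c)$ exists and has value at most $0$, replace $u$ by $u+c\,\psi(x,y)$ and return to step 1.
3. Otherwise output $\{y:\langle u,\psi(x,y)\rangle>0\}$.

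After $j$ updates we have $\langle u,w\rangle\ge j\gamma$ and $\|u\|^2\le js^2$. As in Novikoff's theorem [5], there are therefore at most $d=\lfloor B^2/\gamma^2\rfloor$ updates. The rule uses neither the costs nor the training data.

Call $y$ *discounted* for $Y$ if $\lambda(Y,y)<\max_{y'}\lambda(Y,y')$. Let $b$ be the largest number of discounted labels of any $Y$, so that $b=0$ for the $0/1$ set loss. Put

$$h=\min\{r,\ (d+1)(2b+1)^d\}.$$

**Lemma 1.** *Fix $(x,Y)$ and a nonempty set $\mathcal Y'\subseteq\mathcal Y$ with $|\mathcal Y\setminus\mathcal Y'|\le b$. There is an ordering of $\mathcal Y'$, independent of $w$, with the following property. If the refitting rule errs on a label in $\mathcal Y'$, then some $y\in\mathcal Y'$ has $v_yf_w(x,y)\le-\gamma$, or one of the first $h$ labels has $v_yf_w(x,y)<\gamma$.*

*Proof.* For a vector $u$, let $y(u)$ be the label in $\mathcal Y'$ whose correct pair $(y,v_y)$ comes first in the order of step 1. Form a tree with root $0$, in which a node $u$ has the children

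$$u+v_{y(u)}\psi(x,y(u))\qquad\text{and}\qquad u\pm\psi(x,y)\ \text{ for }y\notin\mathcal Y'.$$

List the labels $y(u)$ in breadth-first order, delete repetitions, and append the unused labels of $\mathcal Y'$. This ordering does not involve $w$. The labels of all nodes of depth at most $d$ are among the first $h$.

Suppose that neither alternative of the lemma holds. Then every confident pair with label in $\mathcal Y'$ is correct, and $(y(u),v_{y(u)})$ is confident at every node of depth at most $d$. At such a node, the first confident pair is therefore this pair or has its label outside $\mathcal Y'$. Hence the run follows the tree and stops at a node $u$ of depth at most $d$.

Since it stops there, $(y(u),v_{y(u)})$ has positive value. By the choice of $y(u)$, all correct pairs with label in $\mathcal Y'$ have positive value. So the output is correct on $\mathcal Y'$. □

### 3.2 Generalization Properties

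We treat both rules together, with index $g=1$ for thresholding and $g=2$ for refitting. Let $R_g(w)$ be their risks, and define

$$\kappa_g(B)=\left\lfloor\frac{(B-1)_+^2}{g^2}\right\rfloor,\qquad h_1=0,\qquad h_2=h.$$

**Theorem 1.** *Fix $g\in\{1,2\}$, $\epsilon\in(0,1/3]$ and $\eta,\sigma\in(0,1)$. With probability at least $1-\sigma$, every $w\in\mathcal H$ with $R_g(w)>0$ satisfies*

$$n\,\mathrm{kl}\big((1-\eta)\hat\ell(w)\,\big\|\,(1-\eta)R_g(w)\big)\le\kappa_g(B/\gamma)\ln r+\ln\frac1\sigma+T\ln\frac1{R_g(w)}+\Xi,\tag{3}$$

*where $T=B^2/\epsilon^2$ and $\Xi=(1+T)\big(2\ln(h_g+1)+15\ln(12/\eta)\big)$. On the same event, every $w$ satisfies*

$$R_g(w)\le\hat\ell(w)+\frac1{1-\eta}\left(\frac{\kappa_g(B/\gamma)\ln r+\ln(1/\sigma)+2\Xi}{2n}\right)^{1/2}.\tag{4}$$

*Proof.* The complete proof is in the supplemental material below. □

The function $\kappa_g$ is a right-continuous step function. For any given norm bound $\bar B$, a small enough $\epsilon$ therefore gives $\kappa_g(\bar B/\gamma)=\kappa_g(\bar B)$. The remainder $\Xi$ does not depend on $n$. It is bounded independently of $r$ if $g=1$ or $b=0$. For $g=2$ and bounded $B$ it remains $o(\ln r)$ as long as $b\le r^{o(1)}$.

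Compared with (1), inequality (4) concerns a deterministic predictor and contains no $\ln n$. For refitting, the coefficient of $\ln r$ drops below $B^2/4$, which more than halves the leading term. With the $0/1$ set loss and $\bar B<3$, the dependence on $r$ disappears.

Inequality (3) also gives fast rates. Take $\epsilon=1/4$ and $\eta=1/2$, assume $D:=1+B^2\le n$, and put

$$K_0=D\ln\frac{er}{\max\{\hat\ell,D/n\}}+\ln\frac1\sigma.$$

If $R_g>\max\{\hat\ell,D/n\}$, then (2), (3) and $h_g\le r$ give $(R_g-\hat\ell)^2=O(R_gK_0/n)$. Hence in all cases

$$R_g\le\hat\ell+O\Big(\sqrt{\hat\ell K_0/n}+K_0/n\Big),\tag{5}$$

with an absolute constant. For $g=r=1$ this has the order of the tight halfspace bound of Larsen and Schalburg [6].

### 3.3 Optimality

For the lower bounds we take $\lambda\equiv1$ and $s=1$. A *rule* maps $(w,x)$ to a possibly random label set. It may depend on $\psi$, $n$, $r$ and all parameters below, but not on $P$ or the sample. We fix $\bar B$, $\beta>0$ and $0\le q<p<1$, and we let

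$$r\to\infty,\qquad n=\lceil\beta\ln r\rceil.$$

A rule *fails* on a sample if some $w$ with $\|w\|\le\bar B$ has $\hat\ell(w)\le q$ and risk at least $p$. Theorem 1, with small $\epsilon$ and $\eta$, shows that rule $g$ fails with vanishing probability, uniformly in $\psi$ and $P$, whenever $\beta\,\mathrm{kl}(q\|p)>\kappa_g(\bar B)$.

**Theorem 2.** *Let $\beta\,\mathrm{kl}(q\|p)<\kappa_2(\bar B)$. There are feature maps, one for each $r$, for which the following hold.*

*(a) Every deterministic rule fails with probability tending to one, for suitable distributions $P$.*

*(b) For every randomized rule and every $\alpha\in(0,1)$ there are distributions $P$ such that, with probability tending to one, some $w$ with $\|w\|\le\bar B$ has either $\hat\ell(w)=0$ and risk above $\alpha$, or $\hat\ell(w)\le q$ and risk at least $(1-\alpha)p$.*

*Proof.* We describe the construction for any integer $k\ge1$ and any $\vartheta>0$, since Section 4.1 needs it again. Let $\mathcal Y=\{1,\dots,r\}$. Let $\mathcal X$ consist of all $r$-tuples in the unit ball of $\mathbb R^{kr+1}$, with $\psi(x,y)=x_y$. Denote an orthonormal basis by $e_0$ and $e_{jy}$, for $j\le k$ and $y\le r$, and put $B_0=1+(1+\vartheta)\sqrt k$.

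The distribution $P_0$ always has $Y=\{1\}$. To generate $x$, draw a block $j\le k$ uniformly, draw independent Bernoulli$(p)$ bits $\xi_y$, and set

$$x_y=v_ya_y,\qquad a_y=B_0^{-1/2}e_0+(1-1/B_0)^{1/2}\,\xi_y\,e_{jy}.$$

For labels $y_1,\dots,y_k$ consider

$$w=B_0^{1/2}e_0-(1+\vartheta)(1-1/B_0)^{-1/2}\sum_{j=1}^ke_{jy_j}.\tag{6}$$

Then $\|w\|^2=B_0+B_0(B_0-1)=B_0^2$. Call an input from block $j$ *marked* if $\xi_{y_j}=1$, which has probability $p$. All margins $\langle w,a_y\rangle$ equal $1$, except that $y_j$ has margin $-\vartheta$ on a marked input.

Assume $\beta\,\mathrm{kl}(q\|p)<k$. The block sizes in the sample satisfy $n_j/n\to1/k$ in probability. Given the blocks, the $r$ bit counts in block $j$ are independent Binomial$(n_j,p)$ variables. By Stirling's formula, each is at most $qn_j$ with probability

$$\exp\big(-n_j(\mathrm{kl}(q\|p)+o(1))\big)=r^{-\beta\,\mathrm{kl}(q\|p)/k+o(1)}.$$

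The exponent has a limit greater than $-1$. So, with probability tending to one, every block has such a label $y_j$, and the resulting vector (6) has $\hat\ell(w)\le q$.

Now take $k=\kappa_2(\bar B)$ and $\vartheta=1$, so that $B_0\le\bar B$. On a marked input $x$, the vector $w$ has all margins equal to $1$ with respect to the different set $Y'=Y\ominus\{y_j\}$. There are two cases.

- For some such $(w,x)$, the rule outputs $Y'$ with probability below $1-\alpha$. The point mass at $(x,Y')$ then gives $\hat\ell(w)=0$ and risk above $\alpha$.
- Otherwise every vector (6) has risk at least $(1-\alpha)p$ under $P_0$.

This proves (b). For a deterministic rule the risk is $1$ in the first case and at least $p$ in the second, which proves (a). □

For $\bar B\ge3$, the sample size at which the best deterministic rule passes from failure to success is thus

$$n=(1+o(1))\,\frac{\lfloor(\bar B-1)^2/4\rfloor\,\ln r}{\mathrm{kl}(q\|p)},\tag{7}$$

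and refitting attains it.

Part (b) shows that randomization cannot lower the coefficient in (3) either. Suppose that for every $\eta$ some rule satisfied (3) on $\|w\|\le\bar B$, with a coefficient $0\le c<k=\kappa_2(\bar B)$ and a remainder $\Xi=o(\ln r)$. Choose $c'\in(c,k)$ and $\eta$ with $c'\frac{1-\eta}{1+\eta}>c$, and put

$$p=\tfrac12,\qquad q=\tfrac12-\sqrt{c'/(2\beta)},\qquad\alpha=k/\beta.$$

As $\beta\to\infty$ we have $\beta\,\mathrm{kl}(q\|p)\to c'<k$, so Theorem 2 applies for large fixed $\beta$. In the first alternative of (b), the left side of (3) is at least $(1-\eta)k\ln r$. In the second, it is at least $\big(c'\frac{1-\eta}{1+\eta}-o_\beta(1)\big)\ln r$. Both coefficients exceed $c$, which is a contradiction as $r\to\infty$.

### 3.4 Prediction problem

If no score lies in $(-\gamma,\gamma)$, refitting returns $G_w(x)$. Otherwise it can be evaluated with the $K$-best inference that [1] uses for training, provided ties are resolved in the fixed order.

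First enumerate the $N$ labels with $f_w(x,y)>-\gamma$. The confident positive pairs are among these, and all other labels are confident negatives. The first confident negative pair in step 1 is then found by one $(N+1)$-best query for the score $\langle u,\psi(x,\cdot)\rangle$. At most $d+1$ such queries are needed before the final thresholding step. This is efficient when $N$ is small, which is a stronger requirement than $G_w(x)$ being small.

## 4 Related Work

Earlier margin bounds fall into three groups.

1) *Uniform bounds for many labels.* A logarithmic dependence on $r$ appears in [8, 4, 1]. Later work gave data-dependent bounds [9], logarithmic bounds for deterministic multi-class and structured predictors [10, 11], and fast rates for multi-output losses [12]. Daniely and Shalev-Shwartz [7] showed that the order $B^2\ln r$ is necessary for some empirical risk minimizers. Our construction (6) adapts their idea of using labels to index error sets. These works do not determine the coefficient of $\ln r$.

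2) *Uniform bounds for halfspaces.* The upper bound of [6] matches the lower bound of [13] up to constant factors. Inequality (5) extends it to arbitrary $r$ and arbitrary costs, by a different proof.

3) *Bounds for particular algorithms.* The perceptron [8, 7] and stable training methods [11] have guarantees without $r$, and the binary hard-margin SVM has one without $\ln n$ [14]. These concern the output of one algorithm. Like (1), our upper and lower bounds concern all weight vectors at once.

Several of our tools have known origins. Refitting is a disambiguation of a partial concept in the sense of [15], and Lemma 1 uses the perceptron as a stable compression scheme in the sense of [16]. Covers built from mistake bounds go back to [17]. Our prior runs a random version of working set training [3], and it uses the fact that a violated label of the current iterate can be recomputed instead of encoded, as in [7]. Priors on a large shadow sample are due to Catoni [18], and PAC-Bayesian chaining to [19]. For chaining with partial concept classes see [20], and see [21] for related recent work on uniform convergence.

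### 4.1 Gibbs Rules in the PAC-Bayesian Framework

One might hope to obtain the factor four by choosing a better $Q_w$ in (1). This is impossible. We keep the setting of Section 3.3.

**Theorem 3.** *Let $k\ge1$ be an integer with $\bar B>1+\sqrt k$ and $\beta\,\mathrm{kl}(q\|p)<k$. There are feature maps for which every Gibbs rule fails with probability tending to one, for suitable distributions $P$.*

*Proof.* Use the construction of Theorem 2 with $\vartheta>0$ so small that $B_0\le\bar B$. Give the bits a probability $p_0>p$ that still satisfies $\beta\,\mathrm{kl}(q\|p_0)<k$. Rotate all features by a Haar-distributed orthogonal matrix $O$, independent of the unrotated sample. With probability tending to one, that sample determines a vector $w$ of the form (6) such that $Ow$ has margin loss at most $q$ on the rotated sample.

Fix such a $w$ and a marked input from block $j$. Draw $\bar w\sim Q_{Ow}$ and put $z=O^\top\bar w$. By invariance of the Haar measure, the law of $z$ is invariant under orthogonal maps that fix $w$. Hence its projection on $w^\perp$, when nonzero, has a uniformly distributed direction.

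Let $I=\{y\ne y_j:\xi_y=1\}$, and suppose $I\neq\emptyset$. A correct prediction requires $\langle z,a_y\rangle\ge0$ for all $y$. It also requires $z\ne0$, because $Y\ne\emptyset$. No nonzero multiple of $w$ meets the first requirement, since $w$ has margins of both signs. A correct prediction therefore requires a nonzero projection on $w^\perp$, together with

$$\langle z,\ a_{y_j}+\vartheta a_y\rangle\ge0\quad\text{for all }y\in I.$$

Here $a_{y_j}+\vartheta a_y=a_*+\vartheta(1-1/B_0)^{1/2}e_{jy}$, where $a_*=a_{y_j}+\vartheta B_0^{-1/2}e_0$. The vectors $a_*$ and $e_{jy}$, $y\in I$, are mutually orthogonal and lie in $w^\perp$. With independent standard normal variables $N_0$ and $N_y$, the probability of a correct prediction is thus at most

$$\Pr\Big(\|a_*\|N_0+\vartheta(1-1/B_0)^{1/2}\min_{y\in I}N_y\ge0\Big).$$

The norm $\|a_*\|$ does not depend on $r$ or on the choice of $w$, and $|I|\to\infty$ in probability. So the probability that a fresh input is marked and correctly predicted tends to zero on average over $O$. By Markov's inequality, the risk at $Ow$ is at least $p$ with probability tending to one. Averaging gives, for each $r$, a fixed $O$ with at least the average failure probability. □

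If $\bar B>2$ and $(\bar B-1)^2$ is not an integer, the best Gibbs rule therefore has the threshold (7) with $\lfloor(\bar B-1)^2\rfloor$ in the numerator. By Theorem 1, the point mass $Q_w=\delta_w$ attains it. Taking $p=1/2$ and $q$ close to $1/2$ shows that no choice of $Q_w$ gives a smaller coefficient in the additive form (1) either.

## 5 Summary and Discussion

We have determined the coefficient of $\ln r$ in uniform margin bounds for multi-label structured prediction.

| Prediction rule | Coefficient | Costs | Optimality ($0/1$ set loss) |
|---|---|---|---|
| Gibbs rule of [1] | $B^2$ | arbitrary | |
| Thresholding | $\lfloor(B-1)_+^2\rfloor$ | arbitrary | among Gibbs rules, off the jump points |
| Refitting | $\lfloor(B-1)_+^2/4\rfloor$ | $r^{o(1)}$ discounted labels | among all rules |

Two limits remain. The constants in $\Xi$ are explicit but large, so the gain in the coefficient is visible numerically only when $\ln r$ is large. Also, when polynomially many labels in $r$ are discounted, Theorem 1 remains valid but no longer shows an advantage of refitting. We do not know the optimal coefficient over all rules in that case.

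## References

[1] C. H. Lampert. Maximum margin multi-label structured prediction. In *NIPS*, 2011.

[2] B. Taskar, C. Guestrin, and D. Koller. Max-margin Markov networks. In *NIPS*, 2003.

[3] I. Tsochantaridis, T. Joachims, T. Hofmann, and Y. Altun. Large margin methods for structured and interdependent output variables. *JMLR*, 6, 2005.

[4] D. McAllester. Generalization bounds and consistency for structured labeling. In *Predicting Structured Data*. MIT Press, 2007.

[5] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

[6] K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

[7] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

[8] M. Collins. Parameter estimation for statistical parsing models: Theory and practice of distribution-free methods. In *IWPT*, 2001.

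[9] C. Cortes, V. Kuznetsov, M. Mohri, and S. Yang. Structured prediction theory based on factor graph complexity. In *NIPS*, 2016.

[10] Y. Lei, Ü. Dogan, D.-X. Zhou, and M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Trans. Information Theory*, 65, 2019.

[11] W. Mustafa, Y. Lei, A. Ledent, and M. Kloft. Fine-grained generalization analysis of structured output prediction. In *IJCAI*, 2021.

[12] H. W. J. Reeve and A. Kabán. Optimistic bounds for multi-output prediction. arXiv:2002.09769, 2020.

[13] A. Grønlund, L. Kamma, and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. In *ICML*, 2020.

[14] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[15] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

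[16] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.

[17] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2, 2002.

[18] O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS, 2007.

[19] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 8, 2007.

[20] L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.

[21] N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[22] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

## Supplemental Material: Proof of Theorem 1

### A.1 Reduction to sets

Replacing $(\psi,w)$ by $(\psi/s,sw)$ changes neither rule, so we assume $s=1$. To a triple $\omega=(x,Y,t)$ with $t\in[0,1)$ we attach the list

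$$A(\omega)=\big(v_y\psi(x,y):\lambda(Y,y)>t\big).$$

A nonempty list omits at most $b$ labels, and we order it as in Lemma 1. Define

$$M_w=\{\omega:\langle w,a\rangle<1\text{ for some }a\in A(\omega)\}.$$

Let $Z_w\subseteq M_w$ be the set of all $\omega$ that satisfy at least one of the following conditions.

- **(Z1)** Some $a\in A(\omega)$ has $\langle w,a\rangle\le-(g-1)\gamma$.
- **(Z2)** One of the first $h_g$ entries $a$ of $A(\omega)$ has $\langle w,a\rangle<\gamma$.

If rule $g$ errs on a label of cost above $t$, then $\omega\in Z_w$. This is immediate for $g=1$, and it is Lemma 1 for $g=2$. Integrating over $t$ gives

$$R_g(w)\le p(w):=\Pr(\omega\in Z_w),\qquad(x,Y)\sim P,\quad t\text{ uniform}.$$

In the same way, $\hat\ell(w)$ is the measure of $M_w$ under the empirical distribution and uniform $t$. By monotonicity it suffices to prove (3) with $p(w)$ in place of $R_g(w)$.

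### A.2 A prior from working set training

Let $(\Omega,\mu)$ be a probability space whose elements carry such lists, with only finitely many distinct lists. For $\tau\in(0,1)$, let $\mathcal F(w,\tau)$ be the family of sets $F\subseteq\Omega$ with

$$\mu(Z_w\setminus F)\le\tau\mu(Z_w),\qquad\mu(F\setminus M_w)\le\tau\mu(F).\tag{8}$$

**Lemma 2.** *There is a distribution $\pi$ on subsets of $\Omega$ such that, for all $\tau\in(0,1)$ and all $w$ with $\mu(Z_w)>0$,*

$$\ln\frac1{\pi(\mathcal F(w,\tau))}\le\kappa_g(B/\gamma)\ln r+T\ln\frac{10(h_g+1)^2}{\tau\mu(Z_w)}+\ln25.$$

*Proof.* **The process.** We maintain a closed convex set $\mathcal K$, initially $\mathcal H$, and its element $u$ of minimum norm. Put

$$E_u=\{\omega:\langle u,a\rangle\le1-\epsilon\text{ for some }a\in A(\omega)\}.$$

The operation $\mathrm{cut}(a,c)$ intersects $\mathcal K$ with $\{w':\langle w'-u,a\rangle\ge c\}$ and recomputes $u$.

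The process has two phases. Let $u_0$ be the value of $u$ at the end of the first phase. Put $o=u_0/\|u_0\|$, or $o=0$ if $u_0=0$. Each step chooses uniformly among the following moves, of which only the first two are available in the first phase.

- *Stop:* end the current phase.
- *Margin:* draw $\omega\sim\mu(\cdot\mid E_u)$, take the first $a\in A(\omega)$ with $\langle u,a\rangle\le1-\epsilon$, and apply $\mathrm{cut}(a,\epsilon)$.
- *Anchor:* apply $\mathrm{cut}(-o,\epsilon)$.
- *Core:* draw $\omega\sim\mu$, and draw $j\ge1$ with probability $\frac1{j(j+1)}$. For the $j$-th entry $a$ of $A(\omega)$, apply $\mathrm{cut}(-a,\epsilon)$.
- *Label:* draw $\omega\sim\mu$, and draw $j\le r$ uniformly. For the $j$-th entry $a$, apply $\mathrm{cut}(-a^\perp,g\gamma)$, where $a^\perp=a-\langle a,o\rangle o$.

After the second phase, output $F=E_{u_0}\cup E_u$. If a move is undefined or empties $\mathcal K$, output $\emptyset$. Let $\pi$ be the law of the output. It depends on neither $w$ nor $\tau$.

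**Steering.** Given $w$ and $\tau$, we steer the process by the first applicable rule below. Every cut then keeps $w$ in $\mathcal K$.

1. If $\mu(E_u\setminus M_w)>\frac\tau2\mu(E_u)$, make a margin move, conditioned on $\omega\notin M_w$. Then $\langle w-u,a\rangle\ge\epsilon$.
2. In the first phase, stop. In the second phase, put $N=Z_w\setminus(E_{u_0}\cup E_u)$ and stop if $\mu(N)\le\tau\mu(Z_w)$.
3. If $\langle u-w,o\rangle\ge\epsilon$, make an anchor move.
4. If at least half of the mass of $N$ satisfies (Z2), make a core move, conditioned on $\omega\in N$ and $\langle w,a\rangle<\gamma$. Then $\langle u-w,a\rangle>1-\epsilon-\gamma=\epsilon$.
5. Otherwise at least half of the mass of $N$ satisfies (Z1). Make a label move, conditioned on $\omega\in N$ and $\langle w,a\rangle\le-(g-1)\gamma$.

To check rule 5, put $\rho=\|u_0\|$. Since $\omega\notin E_{u_0}$, we have $\langle u_0,a\rangle>\gamma$. Hence $\rho>\gamma$ and $\gamma/\rho<\langle a,o\rangle\le1$. Since $\omega\notin E_u$ and rule 3 does not apply,

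$$\langle u-w,a^\perp\rangle>1-\epsilon+(g-1)\gamma-\epsilon=g\gamma,\qquad\|a^\perp\|^2\le1-\gamma^2/\rho^2.$$

**Counting cuts.** Suppose $\mathrm{cut}(a,c)$ changes $u$ to $u'$. Minimality of $u$ gives $\langle u,u'-u\rangle\ge0$, so

$$B^2\ge\|u'\|^2\ge\|u\|^2+\|u'-u\|^2\ge\|u\|^2+c^2/\|a\|^2.$$

Every cut raises $\|u\|^2$ by at least $\epsilon^2$, because $\gamma\ge\epsilon$. There are therefore at most $T$ cuts.

Every label move raises $\|u\|^2$ by at least $g^2\gamma^2/(1-\gamma^2/\rho^2)$, and all label moves occur in the second phase. If there are $k\ge1$ of them, then $B\ge\rho>\gamma$ and

$$g^2k\le(B^2-\rho^2)\Big(\frac1{\gamma^2}-\frac1{\rho^2}\Big)=\Big(\frac B\gamma-1\Big)^2-\Big(\frac\rho\gamma-\frac B\rho\Big)^2.$$

Thus $k\le\kappa_g(B/\gamma)$.

**Probability.** Rule 1 does not apply at either stop, so the steered output has $\mu(F\setminus M_w)\le\frac\tau2(\mu(E_{u_0})+\mu(E_u))\le\tau\mu(F)$. Together with rule 2 this gives (8).

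The unsteered probability of a steered path equals its steered probability times one factor per step. This factor is the probability of the prescribed move and its conditioning event. It is at least $1/5$ for each of the two stops. For a cut it is at least $\tau\mu(Z_w)/(10(h_g+1)^2)$, with an additional factor $1/r$ for a label move. Multiplying these factors and summing over the steered paths proves the lemma. □

### A.3 A perturbation inequality

**Lemma 3.** *Let $0<\zeta\le1/4$, $\delta=\zeta^2$ and $0\le q<p\le1$. If $q_1,p_1\in[0,1]$ satisfy*

$$q_1\le q+\delta p_1,\qquad p_1\ge(1-\delta)p,\qquad p_1-q_1\ge(1-\delta)(p-q),$$

*then $\mathrm{kl}(q_1\|p_1)\ge\mathrm{kl}\big((1-2\zeta)q\,\|\,(1-2\zeta)p\big)$.*

*Proof.* Put $\Delta=p-q$, $\Delta_1=p_1-q_1$ and $\phi(z)=\int_0^1\frac t{z+t}\,dt$. Then

$$\mathrm{kl}(q\|p)=\int_q^p\frac{t-q}{t(1-t)}\,dt=\Delta\,\phi(q/\Delta)+\int_0^\Delta\frac{\Delta-t}{1-p+t}\,dt.$$

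The last integral increases with $\Delta$ and $p$. Its value for $(q_1,p_1)$ is therefore at least its value for the scaled pair. It remains to show $\Delta_1\phi(q_1/\Delta_1)\ge(1-2\zeta)\Delta\,\phi(q/\Delta)$.

From $q_1\le q+\delta(q_1+\Delta_1)$ we obtain $q_1/\Delta_1\le(q/\Delta+\delta)/(1-\delta)^2$. The function $\phi$ is decreasing and satisfies $\phi(z/c)\ge c\,\phi(z)$ for $0<c\le1$. Chebyshev's integral inequality for two nondecreasing functions gives

$$\phi(z+\delta)\ge\int_0^1\frac t{z+t}\cdot\frac t{\delta+t}\,dt\ge\phi(z)\phi(\delta).$$

Moreover, $\phi(\delta)=1-\delta\ln(1+1/\delta)\ge1-\zeta$, since $\ln(1+z)\le\sqrt z$. Altogether,

$$\Delta_1\phi(q_1/\Delta_1)\ge(1-\delta)^3(1-\zeta)\,\Delta\,\phi(q/\Delta)\ge(1-2\zeta)\,\Delta\,\phi(q/\Delta).\qquad\square$$

### A.4 Symmetrization and chaining

Set

$$\zeta=\eta/4,\qquad\delta=\zeta^2,\qquad m=\lceil9\zeta^{-5}\rceil,\qquad\tau_j=2^{-19}\zeta^{15}4^{-j}\quad(j\ge-1).$$

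Then $m\le10\zeta^{-5}$, $1/m\le\delta/6$ and $m\tau_0\le\delta/2$.

**Step 1: a shadow sample.** Draw an $n\times m$ array of i.i.d. examples, and select one entry $l_i$ of each row $i$ uniformly and independently. The selected entries form the training sample. The other entries form an independent shadow sample.

Let $\Omega=\{1,\dots,n\}\times\{1,\dots,m\}\times[0,1)$, with the uniform measure $\mu$ and the lists of A.1. Let $\Omega_S$ be the part belonging to the selected entries, and put

$$\nu=\mu(\cdot\mid\Omega_S),\qquad X(F)=\mu(F)-\nu(F).$$

Take $\pi$ from Lemma 2. It depends on the array, but not on the selection.

**Step 2: concentration.** Condition on the array. We use two inequalities of Hoeffding [22] for an average of $n$ independent variables. If the variables lie in $[0,1]$ and the average has mean $p$, then it is at most $q$ with probability at most $e^{-n\,\mathrm{kl}(q\|p)}$. If their ranges have lengths $L_i$, then it exceeds its mean by $z>0$ with probability at most $\exp(-2n^2z^2/\sum_iL_i^2)$.

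For fixed $F$, the first inequality shows that $V(F)=n\,\mathrm{kl}(\nu(F)\|\mu(F))$ satisfies $\Pr(V>z)\le e^{-z}$.

For fixed $F,F'$, let $\varphi_{il}\in[-1,1]$ be the integral over $t$ of $1_F-1_{F'}$ in cell $(i,l)$. Then $X(F)-X(F')$ is the centered average of the variables $-\varphi_{il_i}$. Their ranges satisfy

$$\sum_iL_i^2\le2\sum_{i,l}\varphi_{il}^2\le2nm\,\mu(F\ominus F').$$

By the second inequality, the variable

$$U(F,F')=\frac{n\,(X(F)-X(F'))_+^2}{m\,\mu(F\ominus F')},\qquad 0/0:=0,$$

also satisfies $\Pr(U>z)\le e^{-z}$.

Consequently $\mathbb Ee^{(1-2\zeta)V}\le1/(2\zeta)$ and $\mathbb Ee^{U/2}\le2\le1/(2\zeta)$. By Markov's inequality, with probability at least $1-\sigma/2$,

$$\mathbb E_{F\sim\pi}\,e^{(1-2\zeta)V(F)}\le\frac2{\zeta\sigma}\qquad\text{and}\qquad\mathbb E_{(F,F')\sim\pi\otimes\pi}\,e^{U(F,F')/2}\le\frac2{\zeta\sigma}.\tag{9}$$

**Step 3: a violating vector.** Suppose that the training sample admits a vector $w$ for which $q=\hat\ell(w)$ and $p=p(w)>0$ satisfy

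$$n\,\mathrm{kl}\big((1-\eta)q\,\|\,(1-\eta)p\big)>K:=\kappa_g(B/\gamma)\ln r+\ln\frac1\sigma+T\ln\frac1p+\Xi.\tag{10}$$

Choose one such $w$ as a function of the training sample alone. Then $\Delta=p-q>0$, and (2) gives

$$\sqrt{pK/n}\le\Delta/(2\sqrt\zeta).\tag{11}$$

Given the training sample, $p'=\mu(Z_w\mid\Omega\setminus\Omega_S)$ has mean $p$ and variance at most $2p/(nm)$. By Chebyshev's inequality, (11) and $K\ge1$, with conditional probability at least $1/2$,

$$|p'-p|\le2\sqrt{p/(nm)}\le\delta\Delta/3.\tag{12}$$

We will show that (9), (10) and (12) cannot hold together. Half the probability of a violation is then at most $\sigma/2$, which proves (3). So assume all three.

Define $J=(M_w\cap\Omega_S)\cup(Z_w\setminus\Omega_S)$, which contains $Z_w$. We have $\nu(J)=q$ and $\mu(J)=q/m+(1-1/m)p'$. Also $\mu(Z_w)\ge(1-1/m)p'$. Hence (12) yields

$$X(J)\ge(1-\delta/2)\Delta,\qquad\mu(J)\le2p,\qquad\mu(Z_w)\ge(1-\delta/2)p\ge p/2.\tag{13}$$

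**Step 4: a sequence of posteriors.** For $j\ge0$, let $\pi_j$ be $\pi$ conditioned on $\mathcal F(w,\tau_j)$, and put $D_j=-\ln\pi(\mathcal F(w,\tau_j))$. Note that $20/\tau_0=20\cdot2^{49}\eta^{-15}\le(12/\eta)^{15}$ and $50/\zeta\le(12/\eta)^{15}$. Lemma 2 and (13) therefore give

$$D_j+\ln\frac2{\zeta\sigma}\le K+jT\ln4\le(j+1)K.$$

The density of $\pi_j$ with respect to $\pi$ is at most $e^{D_j}$. Jensen's inequality and (9) now imply

$$(1-2\zeta)\,\mathbb E_{\pi_0}V\le K,\qquad\mathbb E_{\pi_j\otimes\pi_{j-1}}U\le2(2j+1)K\le6jK\quad(j\ge1).\tag{14}$$

Put $X_j=\mathbb E_{\pi_j}X(F)$ and $\Gamma_j=\mathbb E_{\pi_j}\mu(F\ominus J)$. By (14), the Cauchy–Schwarz inequality and the triangle inequality,

$$X_j-X_{j-1}\le\sqrt{6jmK(\Gamma_j+\Gamma_{j-1})/n}.\tag{15}$$

The distances $\Gamma_j$ need not be small, but a large distance forces a large $X_j$. To see this, write $X(F)=\int_F\chi\,d\mu$ with $\chi=1-m1_{\Omega_S}$, and put $W=(Z_w\setminus F)\cup(F\setminus M_w)$. Outside $W$ we have $1_F\ge1_J$ on the shadow part and $1_F\le1_J$ on $\Omega_S$. Since $1\le|\chi|\le m-1$, it follows that everywhere

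$$(1_F-1_J)\chi\ge|1_F-1_J|-m1_W.$$

For $F\in\mathcal F(w,\tau_j)$, (8) and (13) give $\mu(W)\le\tau_j(4p+\mu(F\ominus J))$. Put $c_j=8m\tau_jp$. Integrating and using $m\tau_j\le1/2$, we obtain

$$X_j\ge X(J)+(\Gamma_j-c_j)/2.\tag{16}$$

**Step 5: stopping the chain.** Let $\iota_j=\sqrt{120\,jmKc_j/n}$. We claim that

$$X_0\ge X(J)-\sum_{j\ge1}\iota_j.\tag{17}$$

Let $j^*$ be the first $j\ge0$ with $\Gamma_j>c_{j-1}$, or $\infty$ if there is none. For $1\le j<j^*$ we have $\Gamma_j+\Gamma_{j-1}\le c_{j-1}+c_{j-2}=20c_j$, so (15) gives $X_j-X_{j-1}\le\iota_j$. There are three cases.

- If $j^*=0$, then (16) gives $X_0\ge X(J)$.
- If $j^*=\infty$, then (16) gives $\liminf_jX_j\ge X(J)$, and summing the increments proves (17).
- Otherwise put $\theta=c_{j^*-1}/\Gamma_{j^*}\in(0,1)$. By (16),
$$X_{j^*-1}+\theta(X_{j^*}-X_{j^*-1})\ge X(J)+(\theta\Gamma_{j^*}-c_{j^*-1})/2=X(J).$$
Since $\theta^2(\Gamma_{j^*}+\Gamma_{j^*-1})\le20c_{j^*}$, (15) gives $\theta(X_{j^*}-X_{j^*-1})\le\iota_{j^*}$. Summing the increments again proves (17).

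By (11) and $\sum_jj2^{-j}=2$,

$$\sum_{j\ge1}\iota_j\le31\,m\sqrt{\tau_0pK/n}\,\sum_{j\ge1}j2^{-j}\le31\,m\sqrt{\tau_0/\zeta}\;\Delta\le\frac{310}{2^{9.5}}\,\delta\Delta\le\frac{\delta\Delta}2.$$

Together with (13) and (17), this gives $X_0\ge(1-\delta)\Delta$.

**Step 6: the contradiction.** Put $p_1=\mathbb E_{\pi_0}\mu(F)$ and $q_1=\mathbb E_{\pi_0}\nu(F)$, so that $p_1-q_1=X_0\ge(1-\delta)\Delta$. From (8), (13) and $\nu\le m\mu$ we get

$$p_1\ge(1-\tau_0)\mu(Z_w)\ge(1-\delta)p,\qquad q_1\le q+m\tau_0p_1\le q+\delta p_1.$$

Thus Lemma 3 applies. Convexity gives $\mathrm{kl}(cq\|cp)\le c\,\mathrm{kl}(q\|p)$ for $c\in[0,1]$, and we have $(1-2\zeta)^2\ge1-\eta$. Using (14) and joint convexity,

$$\begin{aligned}K&\ge(1-2\zeta)\,n\,\mathrm{kl}(q_1\|p_1)\\&\ge(1-2\zeta)\,n\,\mathrm{kl}\big((1-2\zeta)q\,\|\,(1-2\zeta)p\big)\\&\ge n\,\mathrm{kl}\big((1-\eta)q\,\|\,(1-\eta)p\big).\end{aligned}$$

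This contradicts (10) and proves (3).

Finally, (4) is trivial if $R_g\le\hat\ell$. Otherwise (2) shows that $n(1-\eta)^2(R_g-\hat\ell)^2$ is at most $\min\{\frac12,2R_g\}$ times the right side of (3). Since $2R_g\,T\ln(1/R_g)\le T\le\Xi/2$, inequality (4) follows. □
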